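# A SHORT PROOF OF CONSISTENCY OF THE KATSEVICH–RAMM ALGORITHMS FOR FINDING DISCONTINUITIES FROM NOISY DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The algorithms of Katsevich and Ramm detect edges, thin lines and other patterns from the positions of the largest observations in a window. Their three consistency theorems are given a short proof in the original setting. The window is fixed, the grid step tends to zero, the signal has two levels in the window, and the errors are independent with a common invertible distribution function. The points with the largest observations are compared with the points where the data exceed one nonrandom level. These two sets are nested, so Chebyshev's inequality suffices. The theorems are also shown to survive sufficiently small perturbations of the signal and of the discontinuity surface.

*Mathematics Subject Classification.* Primary 62G05; Secondary 62G10, 62G20.

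*Key words and phrases.* Edge detection, thin line detection, consistency, order sampling.

## 1. INTRODUCTION

In this paper we give an elementary justification of the algorithms of Katsevich and Ramm [5], which locate the jumps of a signal observed with noise on a rectangular grid in $\mathbb R^p$, $p\ge1$. We assume that:

1) the window is a ball of fixed radius $R$, in which the signal is constant on each side of the discontinuity, the two values differing by $D>0$;

2) the errors are independent with a common distribution function $F$, and the equation $F(t)=\gamma$ has exactly one solution for each $0<\gamma<1$ (so $F$ is continuous);

3) a false alarm probability $\epsilon$, $0<\epsilon<1$, is fixed.

Each algorithm selects the set $S$ of grid points that carry the $m$ largest observations in the window.

*Variant I (edge).* The discontinuity is flat in the window, and $S$ consists of half of the points. The test statistic is the distance from the centroid of $S$ to the center.

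*Variant II (thin line).* The signal is raised in a flat layer of known width. The test statistic is the least eigenvalue of the matrix of second moments of $S$.

Theorems 1 and 2 of [5] state that, as the grid is refined, the probabilities of a miss and of an orientation error exceeding a given angle tend to zero. Theorem 3 of [5] gives the statement about misses for general patterns and suitable functionals. We prove all three. In [5] constancy and flatness are described as approximate, but the proofs treat them as exact. We first do the same, and then cover small deviations.

The proof in [5] is the only earlier proof of these theorems known to us. It counts the misplaced points of $S$ by means of a normal approximation, with remainder, for order statistics and the asymptotics of an integral. It then shows that these points are evenly spread, using the hypergeometric law, Stirling's formula and the concavity of entropy. One could instead regard sums over $S$ as linear rank statistics with two-valued scores and appeal to their limit theory under alternatives [2], [4], [8]. A related rank method is analyzed in [1] through uniform convergence of the empirical distribution function. Our proof needs none of these tools and never estimates an order statistic. It uses Riemann sums and the inequalities of Markov and Chebyshev.

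The device behind it comes from survey sampling. Hájek [3] coupled a sample of fixed size with a sample having independent inclusions, in such a way that one contains the other. Rosén [7] and Ohlsson [6] studied samples obtained by ranking independent, non-identically distributed variables, and their relation to samples cut off at a fixed level. Our contribution is the observation that this comparison gives a single formula, (5.1), from which all three theorems follow in a few lines each. No result of the cited papers is used in the proofs.

Sections 2–4 recall the algorithms. The edge detector is justified in Section 5, which depends only on Section 2. The thin line detector is justified in Section 6 and the general scheme in Section 7. Perturbed signals are treated in Section 8.

## 2. EDGE DETECTION ALGORITHM

Place the origin at the center of the window $B:=\{x:|x|\le R\}$. As in [5], the origin is the center of a grid cell, with sides $h_1,\dots,h_p$. The set $X$ of grid points in $B$ is then symmetric about the origin and has an even number $2M$ of elements. Put $h:=h_1\cdots h_p$. Throughout, $M\to\infty$ means $\max_k h_k\to0$ with $R$ fixed. The data are

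$$u_x=s(x)+n_x,\qquad x\in X, \tag{2.1}$$

where the errors $n_x$ satisfy assumption 2), and

$$s(x)=s_0+D\,\mathbf 1_V(x),\qquad x\in B\setminus\partial V. \tag{2.2}$$

Here $V\subset B$ is a fixed set whose boundary has measure zero, and

$$\alpha:=\operatorname{Vol}(V)/\operatorname{Vol}(B)\in(0,1).$$

The values of $s$ on $\partial V$ are arbitrary. Let $S\subset X$ consist of the $m$ points with the largest $u_x$; ties have probability zero. In each algorithm $m$ is nonrandom and $m/(2M)\to\alpha$.

We write $\langle g\rangle_A$ for the mean of $g$ over $A$. This is the arithmetic mean if $A$ is finite, and the integral mean if $A$ has positive volume. If $g$ is Riemann integrable on $B$, then $\langle g\rangle_X\to\langle g\rangle_B$, since $h\sum_X g\to\int_B g$ and $2Mh\to\operatorname{Vol}(B)$.

For an edge $\Gamma$ through the origin with unit normal $\nu$, one has

$$V=\{x\in B:x\cdot\nu>0\},\qquad \alpha=1/2,\qquad m=M.$$

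*Step 1.* Compute $x^+:=\langle x\rangle_S$ and $Z:=|x^+|$.

*Step 2.* Report an edge if and only if $Z>A_0$. Estimate the normal by the direction of $x^+$.

Let $P_0$ refer to data with $s\equiv0$ and independent errors having any fixed continuous distribution function. In [5] the threshold is found from $P_0\{Z>A_0\}=\epsilon$, with the probability evaluated by simulation. Since $Z$ takes finitely many values, this equation may have no solution. The following rule admits all its solutions, as well as the usual upper $\epsilon$-quantile.

*Step 0.* Take any $A_0$ with $P_0\{Z\ge A_0\}\ge\epsilon$. Alternatively, simulate $K$ values of $Z$ under $P_0$, and take any $A_0$ such that at least $\epsilon K$ of them are $\ge A_0$. The number $K=K(M)\ge1$ is arbitrary.

## 3. THIN LINE DETECTION ALGORITHM

Suppose that the origin lies on the middle surface $\Gamma_0$ of a layer with unit normal $\nu$ and width $2d$, $0<d<R$. As in [5, Theorem 2], the jumps at the two faces are equal. Thus (2.2) holds with

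$$V=\{x\in B:|x\cdot\nu|<d\},$$

and one takes $m=|X\cap V|$.

*Step 1′.* Compute the matrix $Q:=h\sum_{x\in S}xx^{T}$ and put $Z:=-\lambda_{\min}(Q)$.

*Step 2′.* Report a line if and only if $Z>A_0$, where $A_0$ is given by Step 0 for this $Z$. Estimate the normal line by an eigenvector belonging to $\lambda_{\min}(Q)$.

The threshold called $\Lambda_0$ in [5] is $-A_0$.

## 4. THE GENERAL SCHEME

Now let $V$ be any set as in (2.2). It is the part of the pattern seen by a correctly centered window. Take $m=|X\cap V|$, and let $\lambda$ be a real functional defined, for each grid, on the $m$-point subsets of $X$.

*Step 1″.* Compute $Z:=\lambda(S)$.

*Step 2″.* Report the pattern if and only if $Z>A_0$, where $A_0$ is given by Step 0 for this $Z$.

Let $g_1:=\mathbf 1_{B\setminus V}$, and let $g_2,g_3,\dots$ list the monomials in the coordinates. We assume the following.

**Condition (C).** There is a strictly decreasing function $\hat\lambda$ on $[0,1]$ such that $\lambda(S)\to\hat\lambda(\gamma)$ along every sequence of grids with $M\to\infty$ and nonrandom $m$-point sets $S\subset X$ satisfying

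$$\langle g_j\rangle_S\to(1-\gamma)\langle g_j\rangle_V+\gamma\langle g_j\rangle_{B\setminus V},\qquad j=1,2,\dots \tag{4.1}$$

The hypotheses (4.2), (4.3) of [5] demand the same convergence as soon as our relation (4.1) holds for $j=1$, so they imply (C). Condition (C) also holds for the spot functional $-h\sum_S|x|^2$ of [5]. There $V$ is a smaller ball concentric with $B$, so $\langle|x|^2\rangle_V<\langle|x|^2\rangle_{B\setminus V}$.

## 5. JUSTIFICATION OF THE EDGE DETECTOR

**Theorem 1.** *In the setting of Section 2, let $0\in\Gamma$ and fix $\epsilon\in(0,1)$ and $\delta,D>0$. Then, as $M\to\infty$:*

*a) the probability that no edge is reported tends to zero;*

*b) with probability tending to one, $x^+\ne0$ and the angle between $x^+$ and $\nu$ is at most $\delta$.*

We use two lemmas, which apply to all three algorithms. The first says that, in the limit, $S$ is distributed as a mixture of the uniform distributions on $B$ and on $V$.

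**Lemma 1.** *Assume (2.1) and (2.2) with $D\ge0$, and let $m/(2M)\to\alpha$. There is $\kappa\in[0,1]$ such that, for every Riemann integrable function $g$ on $B$,*

$$\langle g\rangle_S\to L(g):=(1-\kappa)\langle g\rangle_B+\kappa\langle g\rangle_V\quad\text{in probability.} \tag{5.1}$$

*If $D>0$, then $\kappa>0$. If $D=0$, then $\kappa=0$, and it is enough that $F$ be continuous.*

*Proof.* Subtracting a constant from the data does not change $S$, so let $s_0=0$. By the intermediate value theorem there is a level $t$ for which the numbers $a:=1-F(t-D)$ and $b:=1-F(t)$ satisfy

$$\alpha a+(1-\alpha)b=\alpha .$$

Put $\kappa:=a-b\in[0,1]$, so that $b=\alpha(1-\kappa)$. Clearly $D=0$ gives $\kappa=0$. Conversely, $\kappa=0$ gives $F(t-D)=F(t)=1-\alpha$, and hence $D=0$ by assumption 2).

Let $T:=\{x\in X:u_x>t\}$ and $G:=\sup_B|g|$. The events $\{x\in T\}$ are independent, and for $x\notin\partial V$ their probabilities are $\alpha(1-\kappa)+\kappa\mathbf 1_V(x)$. Therefore $m^{-1}\sum_T g$ has variance at most $2MG^2/m^2\to0$. Its expectation is a normalized Riemann sum, with limit

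$$\alpha^{-1}\big\langle(\alpha(1-\kappa)+\kappa\mathbf 1_V)\,g\big\rangle_B=L(g).$$

By Chebyshev's inequality,

$$\frac1m\sum_{x\in T}g(x)\to L(g)\quad\text{and, taking } g=1,\quad \frac{|T|}{m}\to1 \tag{5.2}$$

in probability.

Both $S$ and $T$ are initial segments of $X$ listed in decreasing order of $u_x$. So one of them contains the other, and they differ in exactly $\big||T|-m\big|$ points. Hence

$$\Big|\langle g\rangle_S-\frac1m\sum_{x\in T}g(x)\Big|\le G\,\Big|\frac{|T|}{m}-1\Big|. \tag{5.3}$$

Now (5.2) gives (5.1). ∎

**Lemma 2.** *If $A_0$ is chosen by Step 0, then for every real $c$*

$$P\{Z\le A_0\}\le P\{Z\le c\}+\epsilon^{-1}P_0\{Z>c\}. \tag{5.4}$$

*In particular, if $Z$ tends in probability to a constant $z_1$ under $P$ and to a constant $z_0<z_1$ under $P_0$, then $P\{Z\le A_0\}\to0$.*

*Proof.* If $Z\le A_0$, then $Z\le c$ or $A_0>c$. Let $f$ be $P_0\{Z>c\}$ or, when simulation is used, the fraction of simulated values above $c$. In both cases $Ef=P_0\{Z>c\}$, and $A_0>c$ forces $f\ge\epsilon$. Markov's inequality gives (5.4). For the last assertion take $c=(z_0+z_1)/2$. ∎

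*Proof of Theorem 1.* By symmetry, the centroid of $B$ is $0$ and the centroid of the halfball $V$ is $r\nu$, where $r=\langle x\cdot\nu\rangle_V>0$. Apply Lemma 1 to the coordinates of $x$. It gives $x^+\to\kappa r\nu\ne0$ in probability, which proves b). Under $P_0$ it gives $x^+\to0$. Lemma 2 with $z_1=\kappa r$ and $z_0=0$ proves a). ∎

## 6. JUSTIFICATION OF THE THIN LINE DETECTOR

**Theorem 2.** *In the setting of Section 3, let $0\in\Gamma_0$ and fix $\epsilon\in(0,1)$ and $\delta,D>0$. Then, as $M\to\infty$:*

*a) the probability that no line is reported tends to zero;*

*b) with probability tending to one, the angle between the estimated and the true normal lines is at most $\delta$.*

*Proof.* Take orthonormal coordinates $y_1=x\cdot\nu,\ y_2,\dots,y_p$; they need not be aligned with the grid. Put $v:=\operatorname{Vol}(V)$, $\sigma:=\langle y_1^2\rangle_B$ and $\beta_i:=\langle y_i^2\rangle_V$. By symmetry, the means of $y_iy_j$, $i\ne j$, over $B$ and over $V$ vanish, and $\beta_2=\dots=\beta_p$. Since $Q=hm\langle xx^T\rangle_S$ and $hm\to v$, Lemma 1 gives, in probability,

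$$Q\to Q_*:=\operatorname{diag}(\mu_1,\mu_2,\dots,\mu_2),\qquad \mu_i:=v\big((1-\kappa)\sigma+\kappa\beta_i\big). \tag{6.1}$$

Under $P_0$ the limit is $v\sigma I$.

We have $\beta_1<\sigma$, because $y_1^2<d^2$ on $V$ and $y_1^2\ge d^2$ on $B\setminus V$. For $p\ge2$ we also have $\beta_1<\beta_2$. Indeed, in $\int_V(y_2^2-y_1^2)\,dy$ the region $|y_2|<d$ contributes zero, as one sees by exchanging $y_1$ and $y_2$. The rest of $V$ has positive volume, and the integrand is positive there.

Since $\kappa>0$, it follows that $\lambda_{\min}(Q)\to\mu_1<v\sigma$ in probability. Lemma 2 with $z_1=-\mu_1$ and $z_0=-v\sigma$ proves a).

Assertion b) is trivial for $p=1$. For $p\ge2$, let $\theta$ be a unit eigenvector for $\lambda_{\min}(Q)$, and let $\varphi$ be the angle between the lines spanned by $\theta$ and $\nu$. From $Q\theta\cdot\theta\le Q\nu\cdot\nu$ one gets

$$(\mu_2-\mu_1)\sin^2\varphi=Q_*\theta\cdot\theta-Q_*\nu\cdot\nu\le2\|Q-Q_*\|.$$

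Here $\mu_2>\mu_1$, and the operator norm on the right tends to zero in probability. ∎

## 7. JUSTIFICATION OF THE GENERAL SCHEME

**Theorem 3.** *In the setting of Section 4, assume (C) and fix $\epsilon\in(0,1)$ and $D>0$. Then the probability that the pattern is not reported tends to zero as $M\to\infty$.*

*Proof.* Since $\langle g\rangle_B=\alpha\langle g\rangle_V+(1-\alpha)\langle g\rangle_{B\setminus V}$, the number $L(g_j)$ is the right-hand side of (4.1) with $\gamma=(1-\kappa)(1-\alpha)$. For each $\zeta>0$ there is $k$ such that

$$\max_i h_i\le\frac1k,\quad \max_{j\le k}\big|\langle g_j\rangle_S-L(g_j)\big|\le\frac1k\quad\Longrightarrow\quad|\lambda(S)-\hat\lambda(\gamma)|<\zeta. \tag{7.1}$$

Otherwise the counterexamples for $k=1,2,\dots$ would form a sequence violating (C). By Lemma 1, the premise of (7.1) holds with probability tending to one. Thus $Z\to z_1:=\hat\lambda\big((1-\kappa)(1-\alpha)\big)$ in probability. The same argument under $P_0$ gives $Z\to z_0:=\hat\lambda(1-\alpha)$. Since $\kappa>0$ and $\hat\lambda$ is strictly decreasing, $z_0<z_1$, and Lemma 2 applies. ∎

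## 8. APPROXIMATELY CONSTANT SIGNALS AND CURVED SURFACES

Call a signal *$\eta$-close* to the model (2.2) if, on all sufficiently fine grids,

$$|s(x)-s_0-D\,\mathbf 1_V(x)|\le\eta$$

at all points of $X$ except at most a fraction $\eta$ of them. This allows both a small variation of the signal and a slight bending of the discontinuity surface. The set $V$, the normal $\nu$, the number $m$ and Step 0 remain those of the model.

**Theorem 4.** *For each of Theorems 1–3 there is $\eta>0$ such that its conclusions hold for every signal $\eta$-close to the model, the other hypotheses being unchanged. The number $\eta$ depends on $F,D,B,V$, and on $\delta$ (Theorems 1, 2) or $\lambda$ (Theorem 3), but not on $M$.*

*Proof.* Keep $t$, $\kappa$ and $L$ from the proof of Lemma 1. Put

$$\omega:=\sup_\tau\big(F(\tau+\eta)-F(\tau)\big),\qquad \rho:=(\omega+\eta)/\alpha.$$

A continuous distribution function is uniformly continuous, so $\rho\to0$ as $\eta\to0$.

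The perturbation changes $P\{x\in T\}$ by at most $1$ at the exceptional points and by at most $\omega$ elsewhere. Hence it changes the expectation of $m^{-1}\sum_Tg$ by at most $G\rho+o(1)$, and that of $|T|/m$ by at most $\rho+o(1)$. The variance bound and (5.3) hold for every signal. Therefore

$$P\big\{|\langle g\rangle_S-L(g)|\le3G\rho\big\}\to1. \tag{8.1}$$

Nothing changes under $P_0$. By (5.4), it remains to ensure, with probability tending to one, that $Z>(z_0+z_1)/2$ and, in Theorems 1 and 2, that the angular error is at most $\delta$. The proofs above show that on fine grids this holds whenever finitely many means $\langle g\rangle_S$ lie within a fixed positive distance of $L(g)$. The relevant functions $g$ are the coordinates for Theorem 1 and their pairwise products for Theorem 2. For Theorem 3 they are $g_1,\dots,g_k$ from (7.1) with $\zeta=(z_1-z_0)/2$. For sufficiently small $\eta$, (8.1) gives the required accuracy. ∎
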